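\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\widehat f}
\newcommand{\hG}{\widehat\Gamma}

\title{The Price of Best-of-Both-Worlds\\ in Sparse Linear Contextual Bandits}
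\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed linear contextual bandits with i.i.d.\ $d$-dimensional contexts in which the regression parameter of every round is sparse. Fix the number of arms and the sparsity, and ignore factors polylogarithmic in $d$ and the horizon $T$. The minimax regret is then $\sqrt T$ if the parameter is constant, and $B_*=\min\{\sqrt{dT},T^{3/4}\}$ if an adversary selects it from the same set. We determine which pairs of guarantees a single algorithm can have. Among algorithms with adversarial regret $B\in[B_*,T]$, the smallest worst-case stochastic regret is
\[
\sqrt T+\frac TB\min\Big\{d_0,\ \frac{T^2}{B^2}\Big\},
\]
where $d_0=d$ against adaptive adversaries and $d_0=\sqrt d$ against oblivious ones. Thus an algorithm that is minimax optimal against adaptive adversaries gains nothing from sparsity in its worst-case stochastic regret. Against oblivious adversaries, both minimax rates are attainable together if and only if $d$ is at most of order $\sqrt T$. We also find the gap-dependent price in high dimensions. For well-conditioned contexts and a minimum gap $\Delta_*\gtrsim B/T$, it is $T/(B\Delta_*^2)$, so polylogarithmic stochastic regret forces almost linear adversarial regret. Our algorithm does not know the context distribution. The lower bounds hold for two arms, $1$-sparse parameters, and a known distribution with identity covariance.
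\end{abstract}

\section{Introduction}
This paper asks how much a contextual bandit algorithm must give up in a stochastic environment in order to be safe in an adversarial one. We answer the question for sparse linear models in every dimension.

In a linear contextual bandit, a decision-maker sees a random context, selects one of $K$ arms, and suffers a loss whose mean is linear in the context. The coefficients are fixed in a stochastic environment \citep{AbeLong}. In an adversarial environment they may change in every round \citep{NeuOlk,LiuWeiZimmert}. A best-of-both-worlds (BoBW) algorithm is nearly optimal in both without being told which one it faces \citep{BubeckSlivkins}. \citet{KatoIto} and \citet{Kuroki} give such algorithms for i.i.d.\ contexts. For well-conditioned contexts, their bounds are of order $d/\Delta_*$ under a minimum gap $\Delta_*$ and $\sqrt{dT}$ against an adversary, up to logarithms.

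These bounds are polynomial in $d$. In applications such as treatment allocation, $d$ is often comparable to $T$ or larger and only a few covariates matter. The stochastic theory of this case has regret logarithmic in $d$ \citep{BastaniBayati,LiYang}. \citet{KatoIto} close their paper by asking for lower bounds in their regimes, and they point to the high-dimensional theory as a source of them. It is therefore natural to ask whether BoBW guarantees survive in high dimensions.

In general they do not. The best fixed policy depends on the \emph{average} parameter, and an average of sparse vectors need not be sparse. A robust algorithm must keep testing its sparse model against the convex hull of the parameter set, even after it has learned the model exactly. We show that the cost of this test is the price of BoBW, and we compute it.

\subsection{Main Contribution}
Section~\ref{sec:prob} defines stochastic, oblivious and adaptive regimes that share one set of sparse parameters. Section~\ref{sec:alg} presents an algorithm, {\tt BoBW-HullTest}, which takes a target adversarial regret $B$ as input. Section~\ref{sec:analysis} proves upper and lower bounds that match up to a polynomial in $K$, the sparsity $s$, and $\log(dT)$. They show that the optimal worst-case stochastic regret is
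\begin{equation}\label{eq:frontier}
S(B):=\sqrt T+\frac TB\min\Big\{d_0,\frac{T^2}{B^2}\Big\},\qquad
d_0:=\begin{cases}d&\text{(adaptive adversaries)},\\ \sqrt d&\text{(oblivious adversaries)},\end{cases}
\end{equation}
for every $B$ between the adversarial minimax rate $B_*:=\min\{\sqrt{dT},T^{3/4}\}$ and $T$. Table~\ref{tab} lists the two ends of this frontier. For example, when $d\ge T$, keeping the stochastic rate $\sqrt T$ raises the adversarial rate from $T^{3/4}$ to $T^{5/6}$.

Under a minimum gap and an eigenvalue condition as in \citet{KatoIto}, the same algorithm has stochastic regret of order $T/(B\Delta_*^2)$ whenever $\Delta_*\ge B/T$. This is optimal in high dimensions. In low dimensions our lower bound becomes $d/\Delta_*$. The linear dependence on $d$ in the existing BoBW bounds is therefore necessary even for $1$-sparse models.

The results are information-theoretic: {\tt BoBW-HullTest} does not run in polynomial time.

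\begin{table}[t]
\caption{The two ends of the frontier, for fixed $K$ and $s$ and up to logarithms. Every entry is both an upper and a lower bound. The stochastic minimax rate is $\sqrt T$.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
& \multicolumn{3}{c|}{Stochastic regret when $B=B_*$} & Adversarial regret when the\\
\cline{2-4}
Adversary & $d\le\sqrt T$ & $\sqrt T\le d\le T$ & $d\ge T$ & stochastic regret is $\sqrt T$\\
\hline
Oblivious & $\sqrt T$ & $\sqrt d\,T^{1/4}$ & $T^{3/4}$ & $\min\{\sqrt{dT},T^{5/6}\}$\\
Adaptive & $\sqrt{dT}$ & $T^{3/4}$ & $T^{3/4}$ & $\min\{d\sqrt T,T^{5/6}\}$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
The closest works are \citet{KatoIto}, \citet{Kuroki}, and \citet{KatoIto25}, the last of which adds a margin condition. For linear bandits without contexts, see \citet{Lee} and \citet{ZhaoTan}. None of these treats sparse parameters. BoBW guarantees are known to be impossible for some other criteria, such as best-arm identification \citep{AbbasiBAI} and regret in hindsight against adaptive adversaries \citep{AuerChiang}. \citet{QianWei} separate oblivious from adaptive adversaries for simultaneous static and dynamic regret. Our lower bounds concern ordinary pseudo-regret.

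Regret frontiers also arise in model selection \citep{MarinovZimmert,ZhuNowak}. For two nested policy classes, \citet{MarinovZimmert} find that the product of the two regrets is, in the worst case, $T$ times the log-size of the larger class. Applied to a net of linear policies, their rule has the form of our worst-case upper bound in the adaptive regime. Their lower bound is for a specially constructed policy class. It does not carry over to our model, since \eqref{eq:frontier} beats the product rule against oblivious adversaries. To our knowledge, the two frontiers and the gap-dependent price are new.

Several of our tools are borrowed. Testing and then switching to an adversarial algorithm is due to \citet{BubeckSlivkins}. Inverse gap weighting is due to \citet{AbeLong}, and Lemma~\ref{lem:falcon} is the induction of \citet{SimchiXu}. \citet{KrishnamurthyHadadAthey} combine that algorithm with a misspecification test. Quadratic tests that need only $\sqrt d$ samples are classical \citep{ITV}, and \citet{FKL} use them in bandits under an eigenvalue condition. Our nets come from Maurey's argument \citep{Pisier}. An inequality of \citet{HanNW} transfers the power of a test from i.i.d.\ data to oblivious sequences. The adaptive adversary in our lower bound is modeled on the insider of \citet{Kyle}, who trades on the difference between a hidden value and its posterior mean.

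\section{Problem Setting}\label{sec:prob}
There are $T\ge4$ rounds, $K\ge2$ arms and $d\ge2$ covariates.

\paragraph{Contextual distribution.}
Contexts are drawn from a distribution $\cD$ on $[-1,1]^d$ that is not given to the decision-maker. We write $X$ for a generic draw, and $\lambda\in[0,1]$ for the smallest eigenvalue of $\E[XX^\top]$. It may be zero.

\paragraph{Policy.}
A policy $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $[K]$ to each context. For a function $f(x,a)$, put
\[
\langle\pi,f\rangle:=\E_X\sum_a\pi(a\mid X)f(X,a),\qquad \|f\|_\pi^2:=\langle\pi,f^2\rangle,\qquad
\Gamma_f(x,a):=f(x,a)-\min_b f(x,b).
\]

\paragraph{Procedure in a trial.} Round $t$ has three steps.
\begin{enumerate}
\item The environment selects $\theta_t=(\theta_t(1),\dots,\theta_t(K))$, and the decision-maker selects a policy $\pi_t$.
\item A context $X_t\sim\cD$ is drawn independently of everything so far, and then $A_t\sim\pi_t(\cdot\mid X_t)$.
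\item The decision-maker observes $X_t$, $A_t$ and its loss $\ell_t\in[-1,1]$.
\end{enumerate}

\subsection{Sparse Linear Contextual Bandits}
\begin{assumption}[Sparse linear models]
For a known $s\in[d]$, every $\theta_t(a)\in\mathbb R^d$ has at most $s$ nonzero entries and satisfies $\|\theta_t(a)\|_1\le1$. Given everything that precedes it, $\ell_t$ has mean $f_t(X_t,A_t)$, where $f_t(x,a):=x^\top\theta_t(a)$.
\end{assumption}

\subsection{Regret}
As in \citet{NeuOlk} and \citet{KatoIto}, the benchmark is the best of all fixed policies:
\[
R_T:=\max_\rho\ \E\sum_{t=1}^T\langle\pi_t-\rho,f_t\rangle .
\]

\subsection{Stochastic and Adversarial Regimes}
\begin{definition}
An environment is \emph{adaptive} if $\theta_t$ is any, possibly randomized, function of the past. It is \emph{oblivious} if $\theta_1,\dots,\theta_T$ are fixed before the trial. It is \emph{stochastic} if, moreover, $f_t=f^*$ for all $t$. A stochastic environment has \emph{gap} $\Delta_*$ if, for almost every $x$, all arms but one satisfy $\Gamma_{f^*}(x,a)\ge\Delta_*$.
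\end{definition}
A regret bound for all oblivious environments also holds for random sequences drawn before the trial, by conditioning on the sequence.

\begin{remark}[Nonlinear models]
Let $g_1,\dots,g_N$ be arbitrary $[-1,1]$-valued loss functions on any context space. If we replace a context $x$ by the vector $(g_i(x,a))_{i,a}$, each $g_i$ becomes a $1$-sparse linear model with $d=NK$. Our upper bound $\sqrt T+(T/B)^3$ thus holds for every finite model class, with polylogarithmic dependence on $N$.
\end{remark}

\section{Algorithm}\label{sec:alg}
The algorithm receives $B\in[B_*,T]$ and $d_0\in\{d,\sqrt d\}$. Let $C_0$ be a sufficiently large universal constant, and set
\[
\Lambda:=\lceil C_0Ks\log(dT)\rceil,\qquad \tau:=B/T,\qquad \kappa(u):=\min\{d_0,u^{-2}\},\qquad S:=S(B)=\sqrt T+\kappa(\tau)/\tau .
\]
The notation $\tO$ hides a universal constant times a universal power of $\Lambda$. From $B\ge B_*$ we get
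\begin{equation}\label{eq:basic}
\min\{d,\tau^{-2}\}\le \tau B,\qquad \sqrt T\le S\le 2B .
\end{equation}
Let $\cG$ be the set of integer powers of two in $[1/(64T),2]$.

\paragraph{Binary responses and least squares.}
After each round we draw $Y_t\in\{-2,2\}$ with conditional mean $\ell_t$ and discard $\ell_t$. Let $\cM$ be the finite set of $s$-sparse models $f(x,a)=x^\top\theta(a)$ with $\|\theta(a)\|_1\le1$ whose coefficients are multiples of $1/(sT^2)$. Then $\log|\cM|\le\Lambda/100$. Rounding toward zero puts every admissible model within $T^{-2}$ of $\cM$ in the norm $\|f\|_\infty=\max_a\|\theta(a)\|_1$. The \emph{fit} of a batch of rounds is the pair
\[
\hf\in\arg\min_{f\in\cM}\sum_t\big(Y_t-f(X_t,A_t)\big)^2,\qquad
\cC:=\Big\{f\in\cM:\sum_t(f-\hf)^2(X_t,A_t)\le32\Lambda\Big\}.
\]

\paragraph{Nets of the convex hull.} Averages of the $\theta_t(a)$ range over the unit $\ell_1$ ball. We approximate them by the following nets, constructed in Appendix~\ref{app:basic}.
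\begin{lemma}\label{lem:net}
Let $\sigma\in\cG$ with $\sigma\le1$, and put $H_\sigma:=\Lambda^2\min\{d,\sigma^{-2}\}$. There is a set $\cN_\sigma\subset\mathbb R^d$ with $\log|\cN_\sigma|\le H_\sigma-\Lambda$ and the following property. For every $\bar\beta$ with $\|\bar\beta\|_1\le1$ and every random $Z\in[-1,1]^d$, some $\beta\in\cN_\sigma$ satisfies $\PP(|Z^\top(\beta-\bar\beta)|>\sigma/4)\le1/T$.
\end{lemma}

\paragraph{Monitored blocks.}
The subroutine ${\tt Block}(\hf,\cV,\eps)$ takes a reference model $\hf$, candidates $\cV\subset\cM$, and an exploration level $\eps>0$. Write $\hG=\Gamma_{\hf}$, and let $\widehat a(x)$ be the first arm minimizing $\hf(x,\cdot)$. The block plays one fixed policy $\pi$. It gives probability $\eps/(K(\eps+\hG(x,a)))$ to each $a\neq\widehat a(x)$, and the rest to $\widehat a(x)$. Hence
\begin{equation}\label{eq:igw}
\pi(a\mid x)\ge\frac{\eps}{K(\eps+\hG(x,a))}\quad\text{for all }a,\qquad \sum_a\pi(a\mid x)\hG(x,a)\le\eps .
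\end{equation}

Number the rounds of the block $i=1,2,\dots$. For each triple $(f,a,v)\in\cV\times[K]\times\cG$ with $v\ge\eps$, define
\[
q:=\frac{\eps}{2Kv},\qquad Z_i:=X_i\one\{\hG(X_i,a)\le v\},\qquad r_i:=\xi_i\,\frac{Y_i-f(X_i,a)}2 .
\]
Here $\xi_i=1$ if $\hG(X_i,a)\le v$, $A_i=a$, and an independent coin of bias $q/\pi(a\mid X_i)$ shows heads. Otherwise $\xi_i=0$. The bias is at most one by \eqref{eq:igw}. After round $t$ of the block, $f$ is removed from $\cV$ if one of the following tests rejects for some $(a,v)$.
\begin{itemize}
\item \emph{Scan test.} Reject if, for some $\sigma\in\cG$ with $\sigma\le1$, some $\beta\in\cN_\sigma$, and some choice of sign,
\begin{equation}\label{eq:scan}
\sum_{i\le t}\one\{Z_i^\top\beta\ge3\sigma/4\}\,\xi_i\,(\pm r_i-\sigma/4)>2H_\sigma/\sigma .
\end{equation}
\item \emph{Quadratic test}, used only if $d_0=\sqrt d$ and $t\ge10\Lambda$. Shuffle the $t$ pairs $(Z_i,r_i)$ uniformly at random, and form $10\Lambda$ disjoint groups of size $\lfloor t/(10\Lambda)\rfloor$. In each group, let $P$ be the orthogonal projection onto the column space of the matrix with rows $Z_i^\top$. Reject if at least half of the groups satisfy $\sum_{i\ne j}P_{ij}r_ir_j>10q\sqrt d$.
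\end{itemize}
The block stops as soon as $\cV$ is empty.

\paragraph{The algorithm {\tt BoBW-HullTest}.}
Algorithm~\ref{alg} has three phases and halts after round $T$, wherever it is. Phase~1 tries to exploit a gap. Phase~2 tries to exploit sparsity alone. Phase~3 is reached only when every sparse stochastic model has been refuted.

\begin{algorithm}[t]
\caption{{\tt BoBW-HullTest}.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Phase 1.}
\FOR{each $\Delta\in\{\tau,2\tau,4\tau,\dots\}$ with $\Delta\le2$, in decreasing order}
\STATE For $n=1,2,4,\dots$ with $n\le S$, play uniformly for $n$ rounds and compute their fit $(\hf,\cC)$. Stop at the first $n$ for which $\max_{f\in\cC}\|f-\hf\|_\infty\le\Delta/8$. If there is none, go to Phase 2.
\STATE Run ${\tt Block}(\hf,\cC,\kappa(\Delta)/B)$. Also stop it after any round whose context $x$ is \emph{ambiguous}, meaning that $\hG(x,a)<\Delta/2$ for some $a\ne\widehat a(x)$.
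\ENDFOR
\STATE {\bfseries Phase 2.} Set $\hf_0=0$, $\cV_0=\cM$, $\eps_m=2^{1-m}$ and $n_m=4^m\lceil\Lambda^2S^2/T\rceil$.
\FOR{$m=0,1,2,\dots$, moving to Phase 3 as soon as no candidate is left}
\STATE Run ${\tt Block}(\hf_m,\cV_m,\eps_m)$ for $n_m$ rounds and compute their fit $(\hf_{m+1},\cC)$.
\STATE Let $\cV_{m+1}$ consist of the remaining candidates that lie in $\cC$.
\ENDFOR
\STATE {\bfseries Phase 3.} Take $\sigma\in\cG\cap(\tau/2,\tau]$. Run Exp4 with losses $(Y_t+2)/4$ over the policies $x\mapsto\arg\min_a x^\top\beta(a)$, where $\beta(1),\dots,\beta(K)\in\cN_\sigma$.
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:analysis}
We first state the bounds and their consequences. Theorem~\ref{thm:upper} is proved in Sections~\ref{sec:prelim} and~\ref{sec:upper}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\begin{theorem}[Upper bounds]\label{thm:upper}
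For every $B\in[B_*,T]$ and every $\cD$, {\tt BoBW-HullTest} satisfies the following.
\begin{enumerate}
\item[(a)] $R_T=\tO(B)$ in every oblivious environment. If $d_0=d$, this also holds in every adaptive environment.
\item[(b)] $R_T=\tO(S(B))$ in every stochastic environment.
\item[(c)] If $\lambda>0$, then in every stochastic environment with gap $\Delta_*\ge B/T$,
\[
R_T=\tO\Big(\frac TB\min\Big\{d_0,\frac1{\Delta_*^2}\Big\}+\frac1{\lambda\Delta_*^2}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $B\ge1$ and $CB/T\le\Delta\le c$. Then there are a distribution $\cD$ on $\{-1,1\}^d$ with $\E[XX^\top]=I$ and a $1$-sparse stochastic environment with gap $\Delta$, such that the regret $R^0$ of any algorithm in this environment satisfies the following. The algorithm may know $\cD$ and $\Delta$.
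\begin{enumerate}
\item[(a)] If its regret is at most $B$ in all $1$-sparse adaptive environments with contexts from $\cD$, then
\[
R^0\ge\frac c{\log T}\min\Big\{\frac T{B\Delta^2},\ \frac d\Delta\Big\}.
\]
\item[(b)] If its regret is at most $B$ in all $1$-sparse oblivious environments with contexts from $\cD$, then
\[
R^0\ge\frac c{\log T}\min\Big\{\frac T{B\Delta^2},\ \sqrt{\frac{dT}{B\Delta}},\ \frac d\Delta\Big\}.
\]
\end{enumerate}
\end{theorem}

The separate minimax rates follow from Theorem~\ref{thm:upper} and a standard argument, given in Appendix~\ref{app:minimax}.
\begin{proposition}\label{prop:minimax}
Every algorithm has regret $\Omega(\sqrt T)$ in some stochastic environment and $\Omega(B_*)$ in some oblivious environment.
\end{proposition}

\begin{corollary}[The frontier]\label{cor:frontier}
Fix the adaptive or the oblivious regime, and let $B\in[B_*,T]$. Adversarial regret $\tO(B)$ and stochastic regret $\tO(S(B))$ are attainable together. Every algorithm with adversarial regret at most $B$ has regret $\Omega(S(B)/\log T)$ in some stochastic environment.
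\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper}. For the second, Proposition~\ref{prop:minimax} gives the term $\sqrt T$. If $CB/T\le c$, Theorem~\ref{thm:lower} with $\Delta=CB/T$ gives the other term of \eqref{eq:frontier}. Otherwise that term is $O(1)$.
\end{proof}

Table~\ref{tab} follows by evaluating $S(B_*)$ and solving $S(B)=O(\sqrt T)$. In particular, let $K$ and $s$ be fixed and $d=\lceil T^\gamma\rceil$ with $\gamma>0$. Against oblivious adversaries, both minimax rates are attainable up to logarithms exactly when $\gamma\le1/2$. Against adaptive adversaries they never are.

\begin{corollary}[The gap-dependent price]\label{cor:gap}
Let $B\in[B_*,T]$ and $CB/T\le\Delta_*\le c$. Suppose that $d\ge\sqrt T$ in the adaptive regime, or $d\ge T$ in the oblivious regime. Consider stochastic environments with gap $\Delta_*$ and $\lambda$ at least a fixed constant in $(0,1]$. Regret $\tO(T/(B\Delta_*^2))$ in all of them is attainable together with adversarial regret $\tO(B)$. Every algorithm with adversarial regret at most $B$ has regret $\Omega(T/(B\Delta_*^2\log T))$ in one of them.
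\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(c). Here $B\ge T^{3/4}$ and $\Delta_*\ge B/T$, so $T/(B\Delta_*)\le\sqrt T$ and $T/(B\Delta_*^3)\le T$. The first term is therefore the smallest in each minimum of Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Preliminaries for the Proof of Theorem~\ref{thm:upper}}\label{sec:prelim}
In a stochastic environment we may assume that $f^*\in\cM$. Indeed, the law of $(X_t,A_t,Y_t)_{t\le T}$ depends only on $\cD$ and $f^*$. Rounding $f^*$ changes this law by at most $1/(4T)$ in total variation. It changes the regret by $O(1)$ and the gap by at most $2T^{-2}$.

The first lemma is standard. Its proof is in Appendix~\ref{app:basic}.
\begin{lemma}\label{lem:ls}
With probability at least $1-1/T$, every fit $(\hf,\cC)$ computed from $n$ rounds of a policy $\pi$ satisfies $\|f-\hf\|_\pi^2\le72\Lambda/n$ for all $f\in\cC$. In a stochastic environment it also satisfies $f^*\in\cC$.
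\end{lemma}

The second lemma is the main step. It says that a surviving candidate agrees with the average loss function up to a small fraction of the estimated gap, apart from a small total excess. Its proof is in Appendix~\ref{app:monitor}.
\begin{lemma}[Monitoring]\label{lem:monitor}
Suppose that $d_0=d$ or that the environment is oblivious. With probability at least $1-1/T$, the following holds in every block.
\begin{enumerate}
\item[(i)] In a stochastic environment, no test rejects $f^*$.
\item[(ii)] Suppose that $f$ is still a candidate after $t\ge1$ rounds of the block. Let $\bar f$ be the average of the mean loss functions of these rounds. For $u\in[\max\{\eps,\tau\},2]$, define
\[
e(x,a):=\Big(|\bar f(x,a)-f(x,a)|-\tfrac1{16}\max\{\hG(x,a),u\}\Big)_+,\qquad W:=\E_X\sum_ae(X,a).
\]
Then $tW=\tO(\kappa(u)/\eps)$.
\end{enumerate}
\end{lemma}

The third lemma adapts \citet{SimchiXu}. We include the proof in Appendix~\ref{app:basic}.
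\begin{lemma}\label{lem:falcon}
On the event of Lemma~\ref{lem:ls}, every $f\in\cV_m$ and every policy $\rho$ satisfy
\[
\langle\rho,\Gamma_f\rangle\le2\langle\rho,\Gamma_{\hf_m}\rangle+\eps_m,\qquad
\langle\rho,\Gamma_{\hf_m}\rangle\le2\langle\rho,\Gamma_f\rangle+\eps_m .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Fix a comparator $\rho$. In a block of Phase~1, let $p$ be the probability that a context is ambiguous. Except with probability $e^{-\Lambda}$, any initial run of $t$ unambiguous contexts has $tp\le\Lambda$. For Phases~1 and~2 we work on these events and on those of Lemmas~\ref{lem:ls} and~\ref{lem:monitor}. Their failure adds $O(1)$ to the regret.

There are $O(\log T)$ blocks. We charge regret $2$ to the last round of each, and let $t$ be the number of its other rounds. Some candidate $f$ survives these $t$ rounds, and their regret is $t\langle\pi-\rho,\bar f\rangle$. In a stochastic environment we take $f=f^*=\bar f$, so that $W=0$.

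\paragraph{Phase 1.} Consider the stage $\Delta$. Uniform exploration takes at most $2S$ rounds. The block has $\eps=\kappa(\Delta)/B\le\tau\le\Delta$ by \eqref{eq:basic}, so Lemma~\ref{lem:monitor} applies with $u=\Delta$. Let $x$ be unambiguous, and let $a\ne\widehat a=\widehat a(x)$. Since $\|f-\hf\|_\infty\le\Delta/8$ and $\Delta\le2\hG(x,a)$,
\begin{align*}
\big|\bar f(x,a)-\bar f(x,\widehat a)-\hG(x,a)\big|
&\le\frac\Delta4+\frac\Delta{16}+\frac{\max\{\hG(x,a),\Delta\}}{16}+e(x,a)+e(x,\widehat a)\\
&\le\hG(x,a)+\sum_be(x,b).
\end{align*}
So at $x$, no arm beats $\widehat a$ by more than $\sum_be(x,b)$. By \eqref{eq:igw}, $\pi$ loses at most $2\eps+\sum_be(x,b)$ relative to $\widehat a$. At an ambiguous context the regret is at most $2$. Therefore
\begin{equation}\label{eq:phase1}
t\langle\pi-\rho,\bar f\rangle\le2\eps T+2tW+2\Lambda .
\end{equation}
Here $\eps T=T\kappa(\Delta)/B\le S$ and $tW=\tO(\kappa(\Delta)/\eps)=\tO(B)$. Phase~1 thus costs $\tO(B)$ in general and $\tO(S)$ in a stochastic environment.

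\paragraph{Phase 2.} Consider block $m$, and take $u=\max\{\eps_m,\tau\}$. Lemma~\ref{lem:falcon} and \eqref{eq:igw} give
\[
\langle\pi-\rho,f\rangle=\langle\pi,\Gamma_f\rangle-\langle\rho,\Gamma_f\rangle\le3\eps_m-\tfrac12\big(\langle\rho,\hG\rangle-\eps_m\big).
\]
By the definition of $e$,
\[
\langle\pi-\rho,\bar f-f\rangle\le\tfrac1{16}\big(\eps_m+\langle\rho,\hG\rangle+2u\big)+2W .
\]
Adding the two inequalities, we obtain $t\langle\pi-\rho,\bar f\rangle\le4t\eps_m+B+2tW$.

Since $t\le\sqrt{n_mT}$, we have $t\eps_m\le2\sqrt{n_0T}=\tO(S)$. Block $m\ge1$ starts only if $n_{m-1}\le T$, which gives $1/\eps_m\le T/S$. The same inequality holds for $m=0$ because $S\le2T$. Hence
\[
\kappa(u)/\eps_m\le\kappa(\tau)T/S\le\tau T=B,
\]
so $tW=\tO(B)$ and Phase~2 costs $\tO(B)$.

In a stochastic environment, $f^*$ is never removed, so Phase~3 is not reached. Block $m$ then costs at most $t\langle\pi,\Gamma_{f^*}\rangle+2\le3t\eps_m+2=\tO(S)$. This proves (b).

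\paragraph{Phase 3.} Condition on the history at the start of the phase. Let $\bar\theta$ be $1/T$ times the conditional expectation of the sum of the remaining $\theta_t$. Apply Lemma~\ref{lem:net} to each $\bar\theta(a)$. This gives an expert whose expected total loss in the phase exceeds that of $\rho$ by at most $T(\sigma/2+2K/T)\le B+2K$.

With $N$ experts and losses in $[0,1]$, Exp4 has pseudo-regret at most $\sqrt{2TK\log N}$, also against adaptive adversaries \citep{Auer,BubeckCB}. Here $\log N\le KH_\sigma$, so this is $\tO(\sqrt{T\min\{d,\tau^{-2}\}})$, which is $\tO(B)$ by \eqref{eq:basic}. This proves (a).

\paragraph{Environments with a gap.} Let $\Delta_1$ be the largest stage value with $\Delta_1\le\Delta_*$, so that $\Delta_1>\Delta_*/2$. Differences of models in $\cM$ are $2s$-sparse. After $n$ uniform rounds, Lemma~\ref{lem:ls} therefore gives
\[
\|f-\hf\|_\infty^2\le\frac{2sK}{\lambda}\cdot\frac{72\Lambda}n\qquad\text{for all }f\in\cC .
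\]
The exploration of stage $\Delta$ thus stops once $n\ge\Lambda^2/(\lambda\Delta^2)$. If it fails at a stage $\Delta\ge\Delta_1$, then $S\le2\Lambda^2/(\lambda\Delta_1^2)$, and (c) follows from (b).

Otherwise the algorithm never passes stage $\Delta_1$. In that stage $f^*$ is not rejected. Moreover, almost surely no context is ambiguous, because $\Delta_*-2T^{-2}-\Delta_1/4\ge\Delta_1/2$. By \eqref{eq:phase1} with $W=0$, each stage $\Delta\ge\Delta_1$ costs $\tO(T\kappa(\Delta)/B+1/(\lambda\Delta^2))$. Summing over these stages proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
\paragraph{Contexts.} Put $C=10^4$. Let $Q$ be the largest power of two not exceeding $\min\{d-1,T\Delta/(CB)\}$, and let $k_0=\lfloor(d-1)/Q\rfloor$. Let $w_1,\dots,w_Q\in\{-1,1\}^Q$ be the rows of a Hadamard matrix whose first column is all ones. Draw a \emph{region} $b$ uniformly from $[Q]$, and independently draw $z$ uniformly from $\{-1,1\}^{k_0}$. The context is
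\[
X=(1,\ w_b\otimes z,\ \text{independent signs filling the remaining coordinates}).
\]
Then $\E[XX^\top]=I$, and $X$ determines $(b,z)$. For every $b^*$ and $\beta$,
\begin{equation}\label{eq:hadamard}
\one\{b=b^*\}\,z^\top\beta=(w_b\otimes z)^\top(w_{b^*}\otimes\beta)/Q
\end{equation}
is a linear function of $X$ whose coefficients have $\ell_1$ norm $\|\beta\|_1$.

\paragraph{Environments.} All losses take values in $\{-1,1\}$. In the stochastic environment, the arms have constant means $0,\Delta,1,\dots,1$. Let $\PP_0$ be the resulting law of the observations. Let $b^*$ be the region in which the algorithm plays arm~2 least often in expectation under $\PP_0$, and let $N$ be this expectation. Then
\begin{equation}\label{eq:R0}
R^0\ge\Delta QN .
\end{equation}
Call round $t$ a \emph{probe} if $b_t=b^*$ and $A_t=2$, and let $J_t$ indicate this event. Write $\cH_t=(X_i,A_i,\ell_i)_{i\le t}$.

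Our adversaries change only the mean of arm~2. They set it to $\Delta+\one\{b=b^*\}z^\top\beta_t$ with $\|\beta_t\|_1\le1/4$, so it stays in $[-1/2,1/2]$. By \eqref{eq:hadamard}, the corresponding parameter is in the unit $\ell_1$ ball. It is therefore the mean of a random vector that is zero or a signed coordinate vector. Drawing such a vector afresh in each round gives a $1$-sparse environment with the same law of observations and the same expected losses.

We use three standard facts. The $\chi^2$ divergence of a sign with mean $y$ from a sign with mean $y'$ is $(y-y')^2/(1-y'^2)$, and it bounds the Kullback--Leibler divergence. A sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$. If $\zeta$ is uniform on $\{-1,1\}^k$, then independence of its coordinates and Pinsker's inequality give
\begin{equation}\label{eq:info}
\E\|\E[\zeta\mid\cH_t]\|_2^2\le2I(\zeta;\cH_T)\qquad(t\le T).
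\end{equation}

We also need to limit what the algorithm gains by choosing which contexts to probe. Let $y_t$ be a vector determined before $X_t$ is drawn. Integrating Hoeffding's tail bound gives $\E\big((z_t^\top y_t)^2-2\|y_t\|_2^2\log T\big)_+\le4\E\|y_t\|_2^2/T$. Hence
\begin{equation}\label{eq:select}
\E\sum_tJ_t(z_t^\top y_t)^2\le\E\Big[\Big(2\log T\sum_tJ_t+4\Big)\max_t\|y_t\|_2^2\Big].
\end{equation}
Below, $c_1$ is a sufficiently small universal constant.

\paragraph{Part (a).} Use only the first $k=\min\{k_0,\lfloor(48\Delta)^{-2}\rfloor\}$ coordinates of $z$. Draw $\zeta$ uniformly from $\{-1,1\}^k$, and set
\[
\beta_t=\mu(\zeta-m_{t-1}),\qquad m_t=\E[\zeta\mid\cH_t],\qquad\mu=6\Delta/\sqrt k .
\]
Bayes' rule defines $m_t$ recursively as a function of $\cH_t$. For each value of $\zeta$, this is an adaptive environment with $\|\beta_t\|_1\le2\mu k\le1/4$ and $\|\beta_t\|_2\le12\Delta$.

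Given $\cH_{t-1}$, the pair $(X_t,A_t)$ is independent of $\zeta$, and $\beta_t$ has mean zero. Since the losses are binary, the law of $\cH_T$, averaged over $\zeta$, is \emph{exactly} $\PP_0$. In particular, the algorithm makes $N$ probes in expectation, and its expected total loss is nonnegative. The chain rule and \eqref{eq:select} give
\[
I(\zeta;\cH_T)\le2\,\E\sum_tJ_t(z_t^\top\beta_t)^2\le288\Delta^2(2N\log T+4).
\]

Suppose that $N\le c_1k/(\Delta^2\log T)$. For small $c$ and $c_1$, \eqref{eq:info} yields $\E\|m_t\|_2^2\le k/2$ for all $t$. Consequently
\[
\E[\zeta^\top\beta_t]=\mu\big(k-\E\|m_{t-1}\|_2^2\big)\ge\mu k/2 .
\]
Let $\rho_\zeta$ play arm~2 if $b=b^*$ and $z^\top\zeta<0$, and arm~1 otherwise. By symmetry, $\E_z[z\one\{z^\top\zeta<0\}]=-\zeta\,\E_z|z^\top\zeta|/(2k)$. The expected loss of $\rho_\zeta$ in each round is therefore at most
\[
\frac1Q\Big(\frac\Delta2-\frac{\sqrt{k/2}}{2k}\cdot\frac{\mu k}2\Big)\le-\frac\Delta{2Q}.
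\]
So for some fixed $\zeta$, the regret is at least $T\Delta/(2Q)>B$, a contradiction.

By \eqref{eq:R0}, we conclude that $R^0\ge c_1Qk/(\Delta\log T)$. Finally, $Qk$ is at least a constant times $\min\{d,Q/\Delta^2\}$, and hence a constant times $\min\{d,T/(B\Delta)\}$.

\paragraph{Part (b).} Put $k=k_0$ and $M=\lfloor(40\Delta)^{-2}\rfloor$. Draw $u_1,\dots,u_M$ independently and uniformly from the $2k$ signed coordinate vectors $\pm\mathbf e_1,\dots,\pm\mathbf e_k$. In every round, use
\[
\beta_t=\beta:=\frac1{4M}\sum_{j=1}^Mu_j .
\]
This is a random oblivious environment. Let $\PP$ denote the resulting law.

Suppose that $N\le c_1M\min\{M,\sqrt k\}/\log T$, and let $n=\lfloor100N\rfloor$, so that $n\le M^2$. Stop the trial just before the loss of probe number $n+1$ is revealed, and let $\mathcal E$ be the event that this happens. Markov's inequality gives $\PP_0(\mathcal E)\le0.01$. We claim that $\PP(\mathcal E)\le0.02$. In proving the claim, $\cH_t$ is the stopped history and $m_t=\E[\beta\mid\cH_t]$.

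Fix $j$ and condition on $u_{-j}=(u_i)_{i\ne j}$. Let $p_u$ be the probability mass function of $\cH_T$ when $u_j=u$, and let $\bar p$ be its average over $u$. Changing $u$ moves the mean of at most $n$ revealed losses, each by at most $1/(2M)$. The squared likelihood ratio, divided by $1+M^{-2}$ for each revealed probe, is therefore a supermartingale. Hence
\[
\chi^2(p_u\|p_{u'})\le e^{n/M^2}-1\le2n/M^2\qquad\text{for all }u,u'.
\]
By convexity, the same bound holds for $\chi^2(p_u\|\bar p)$. The $i$th coordinate of the posterior mean of $u_j$ is $(p_{\mathbf e_i}-p_{-\mathbf e_i})/(2k\bar p)$. Its expected squared norm, given $u_{-j}$, is thus
\[
\frac1{4k^2}\sum_{i=1}^k\sum_{\cH_T}\frac{(p_{\mathbf e_i}-p_{-\mathbf e_i})^2}{\bar p}\le\frac1k\max_u\chi^2(p_u\|\bar p)\le\frac{2n}{kM^2}.
\]
Jensen's inequality gives $\E\|m_T\|_2^2\le n/(8kM^2)$. Doob's inequality then gives $\E\max_t\|m_t\|_2^2\le n/(2kM^2)$.

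Under $\PP$, a revealed probe has conditional mean $\Delta+z_t^\top m_{t-1}$. By the chain rule and \eqref{eq:select}, the laws of the stopped history satisfy
\[
\mathrm{KL}(\PP\|\PP_0)\le2(2n\log T+4)\frac n{2kM^2}\le\frac{6n^2\log T}{kM^2}\le6\cdot10^4c_1^2 .
\]
Pinsker's inequality proves the claim.

Return to the unstopped trial. A stochastic environment is oblivious, so $R^0\le B$. By \eqref{eq:R0}, $n\le100B/(\Delta Q)\le0.01\,T/Q$. On $\mathcal E$, the later rounds contain at most $T/Q$ visits to region $b^*$ in conditional expectation. Since $T/Q\ge C$,
\[
\E\sum_tJ_t\le n+0.02\,(1+T/Q)\le0.04\,T/Q .
\]
Put $\omega=1/(4\sqrt M)$, so that $\omega\ge10\Delta$. Given $z$, the variable $4Mz^\top\beta$ is a sum of $M$ independent uniform signs. Hence $\E(z^\top\beta)^2=\omega^2$ and $\E|z^\top\beta|\ge\omega/\sqrt2$. By the Cauchy--Schwarz inequality, the expected total loss of the algorithm is at least
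\[
-\E\sum_tJ_t|z_t^\top\beta|\ge-\sqrt{0.04\,T/Q}\,\sqrt{\omega^2T/Q}=-0.2\,\omega T/Q .
\]
Let $\rho_\beta$ play arm~2 if $b=b^*$ and $z^\top\beta<0$, and arm~1 otherwise. Its expected total loss is at most $(T/Q)(\Delta/2-\omega/(2\sqrt2))\le-0.3\,\omega T/Q$. So for some $\beta$, the regret is at least $T\Delta/Q>B$, a contradiction.

By \eqref{eq:R0}, $R^0\log T$ is at least a constant times $\min\{Q/\Delta^3,\sqrt{Qd}/\Delta\}$. Since $Q$ is of order $\min\{d,T\Delta/B\}$, part (b) follows. \qed

\section{Conclusion}
We determined the trade-off between stochastic and adversarial regret in sparse linear contextual bandits, in every dimension and for both kinds of adversary. The price of robustness is the cost of testing a sparse model against dense averages of sparse models. Against an oblivious adversary, testing can be cheaper than estimating the dense parameter. An adaptive adversary can remove this advantage.

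Three questions remain open. The first is to attain the frontier in polynomial time, with sharp dependence on $K$ and $s$. The second is the gap-dependent price against oblivious adversaries in intermediate dimensions, where the term $\sqrt{dT/(B\Delta_*)}$ of our lower bound faces the term $T\sqrt d/B$ of our upper bound. The third is to extend the frontier to margin conditions and to the corrupted regimes of \citet{KatoIto}.

\appendix

\section{Proofs of Lemmas~\ref{lem:net}, \ref{lem:ls} and~\ref{lem:falcon}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:net}]
The unit $\ell_1$ ball has a $\sigma/4$-net in the $\ell_1$ norm of size at most $(1+8/\sigma)^d$. This net has the required approximation property.

For a second choice, write $\bar\beta$ as the mean of a random vector that is zero or a signed coordinate vector. Let $\beta$ be the average of $M=\lceil32\log(2T)/\sigma^2\rceil$ independent copies. For each fixed $z\in[-1,1]^d$, Hoeffding's inequality gives
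\[
\PP\big(|z^\top(\beta-\bar\beta)|>\sigma/4\big)\le2e^{-M\sigma^2/32}\le1/T .
\]
Averaging over $Z$ shows that one of the at most $(2d+1)^M$ possible averages works. The smaller of the two sets satisfies the size bound when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Condition on the history at the start of the batch. For $f,f'\in\cM$, the variables $U_t=(f-f')^2(X_t,A_t)\in[0,4]$ are i.i.d., and $\E e^{-U_t/4}\le e^{-\E U_t/8}$. So except with probability $e^{-\Lambda}$,
\[
n\|f-f'\|_\pi^2\le2\sum_tU_t+8\Lambda .
\]
Taking $f'=\hf$ and $f\in\cC$ gives the first claim.

In a stochastic environment, put $g_t=(f-f^*)(X_t,A_t)$ and $\eta_t=Y_t-f^*(X_t,A_t)$. Conditionally on $(X_t,A_t)$ and the past, $\eta_t$ is centered and has range $4$. By Hoeffding's lemma, except with probability $e^{-\Lambda}$,
\[
\sum_tg_t\eta_t\le\tfrac14\sum_tg_t^2+8\Lambda .
\]
For $f=\hf$, optimality gives $\sum_tg_t^2\le2\sum_tg_t\eta_t$, and hence $\sum_tg_t^2\le32\Lambda$. A union bound over the models and the at most $T$ batches finishes the proof.
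\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:falcon}]
Write $L(\rho)=\langle\rho,\Gamma_f\rangle$ and $L_m(\rho)=\langle\rho,\Gamma_{\hf_m}\rangle$. Both are at most $2=\eps_0$, which settles $m=0$.

Let $f\in\cV_{m+1}\subset\cV_m$, and let $\pi$ be the policy of block $m$. Since $n_m\eps_m^2\ge4\Lambda^2$, Lemma~\ref{lem:ls} gives $\|f-\hf_{m+1}\|_\pi^2\le\eps_m^2/(256K)$. By the Cauchy--Schwarz inequality, \eqref{eq:igw}, and the induction hypothesis,
\[
|\langle\rho,f-\hf_{m+1}\rangle|\le\sqrt{\langle\rho,1/\pi\rangle}\,\|f-\hf_{m+1}\|_\pi\le\frac{\eps_m+L_m(\rho)}{16}\le\frac{\eps_m+L(\rho)}8 .
\]
Applying this to $\rho$ and to the greedy policy of $f$ gives
\[
L(\rho)\le L_{m+1}(\rho)+\eps_m/4+L(\rho)/8 .
\]
Applying it to $\rho$ and to the greedy policy $\rho'$ of $\hf_{m+1}$ gives
\[
L_{m+1}(\rho)\le L(\rho)-L(\rho')+\big(2\eps_m+L(\rho)+L(\rho')\big)/8\le\tfrac98L(\rho)+\eps_m/4 .
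\]
Both claims for $m+1$ follow, because $\eps_{m+1}=\eps_m/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:monitor}}\label{app:monitor}
We use the following comparison between shuffled independent data and i.i.d.\ data.
\begin{proposition}[{\citealp[Section~1.2]{HanNW}}]\label{prop:hnw}
Let $P_1,\dots,P_t$ be probability measures with average $\bar P$. Let $P^{\rm sh}$ be the law of independent draws from $P_1,\dots,P_t$, listed in uniformly random order. The matrix $G_{ij}=t^{-1}\int dP_i\,dP_j/d\bar P$ is positive semidefinite and doubly stochastic. If its eigenvalues satisfy $1=\nu_1>\nu_2\ge\dots\ge\nu_t$, then
\[
1+\chi^2(P^{\rm sh}\|\bar P^{\otimes t})\le\prod_{i\ge2}(1-\nu_i)^{-1}.
\]
\end{proposition}
Taking the trace gives $\sum_{i\ge2}\nu_i=t^{-1}\sum_i\chi^2(P_i\|\bar P)$. If this is at most $1/4$, the product is at most $4/3$. By the Cauchy--Schwarz inequality, every event $\mathcal E$ then satisfies
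\begin{equation}\label{eq:transfer}
P^{\rm sh}(\mathcal E)\le\sqrt{\tfrac43\,\bar P^{\otimes t}(\mathcal E)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
Condition on the history at the start of a block, and imagine that its policy is played until round $T$. Fix a triple $(f,a,v)$, and let $\theta_f$ be the parameter of $f$. Put $\beta_i=(\theta_i(a)-\theta_f(a))/2$, so that $\|\beta_i\|_1\le1$. Given the past, $\theta_i$ and $X_i$, we have $\xi_i=1$ with probability $q\one\{\hG(X_i,a)\le v\}$, and $r_i$ has mean $qZ_i^\top\beta_i$ and second moment at most $2q$.

Let $Z$ be a generic copy of $Z_i$, and define $h(z)=t^{-1}\sum_{i\le t}z^\top\beta_i$. On the set $\{\hG(X,a)\le v\}$ we have $2h(Z)=\bar f(X,a)-f(X,a)$. We abbreviate $h(Z)$ to $h$ inside $\E_Z$.

\paragraph{Step 1: the scan test.} Fix $\sigma$ and $\beta\in\cN_\sigma$, and take the plus sign. Write $I(z)=\one\{z^\top\beta\ge3\sigma/4\}$, and let $U_i$ be the $i$th summand in \eqref{eq:scan}.

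Suppose first that the environment is stochastic and $f=f^*$. Given $X_i$ and $\xi_i=1$, the variable $r_i$ is centered with range $2$. By Hoeffding's lemma, $\exp(\frac\sigma2\sum_iU_i)$ is a supermartingale. So \eqref{eq:scan} ever holds with probability at most $e^{-H_\sigma}$.

In any environment, $|U_i|\le2$, and the conditional second moment of $U_i$ is at most $4q\,\E_ZI(Z)$. Apply $e^{-y}\le1-y+y^2$ to $y=\sigma U_i/32$, and use the maximal inequality for the resulting supermartingale. Except with probability $e^{-H_\sigma}$, for all $t$,
\[
qt\,\E_Z\big[I(Z)(h-3\sigma/8)\big]\le\sum_{i\le t}U_i+32H_\sigma/\sigma .
\]
This holds for all $\beta\in\cN_\sigma$ at once, except with probability $e^{-\Lambda}$. If $f$ survives, the right side is at most $34H_\sigma/\sigma$.

Now choose $\beta$ by Lemma~\ref{lem:net} for the realized average $t^{-1}\sum_i\beta_i$. Outside a set of $Z$ of probability at most $1/T$, $h>\sigma$ implies $I=1$, and $I=1$ implies $h\ge\sigma/2$. Thus
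\[
\E_Z\big[I(Z)(h-3\sigma/8)\big]\ge\tfrac58\,\E_Z\big[h\one\{h>\sigma\}\big]-2/T .
\]
The minus sign treats $-h$ in the same way. A survivor therefore satisfies, for all $\sigma\in\cG$ with $\sigma\le1$,
\begin{equation}\label{eq:tail}
t\,\E_Z\big[|h|\one\{|h|>\sigma\}\big]\le\frac{120H_\sigma}{q\sigma}.
\end{equation}
This step is valid in adaptive environments.

\paragraph{Step 2: the quadratic test.} Let $d_0=\sqrt d$, and let the environment be oblivious. Fix $t$, so that $h$ is deterministic. Let $\sigma_0$ be the power of two in $(d^{-1/4}/2,d^{-1/4}]$, and put $V=\E_Z[h^2\one\{|h|\le\sigma_0\}]$. We show that $f^*$ is accepted in a stochastic environment, and that a survivor satisfies
\begin{equation}\label{eq:energy}
tV=O(\Lambda\sqrt d/q),
\end{equation}
each except with probability $e^{-\Lambda}$. Both are trivial for $t<10\Lambda$, so assume that the group size $n=\lfloor t/(10\Lambda)\rfloor$ is positive.

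Let $P_i$ be the law of $(X_i,\xi_i,\xi_iY_i)$. These triples are independent and determine $(Z_i,r_i)$. Their average law $\bar P$ is the law under the constant model $\bar f$.

First suppose that the data are i.i.d.\ from $\bar P$, and consider one group. Put $h_i=h(Z_i)$, $U=\sum_{i\ne j}P_{ij}r_ir_j$ and $A=\sum_i(1-P_{ii})h_i^2$. The vector $(h_i)$ is fixed by the projection $P$. Writing $r_i=qh_i+\eta_i$, we get
\[
U=q^2A+2q\sum_i(1-P_{ii})h_i\eta_i+\sum_{i\ne j}P_{ij}\eta_i\eta_j .
\]
Given the $Z_i$, the $\eta_i$ are independent and centered, with variance at most $2q$. Also $0\le P_{ii}\le1$ and $\sum_{i,j}P_{ij}^2=\sum_iP_{ii}\le d$. So $U$ has conditional mean $q^2A$ and conditional variance at most $8q^3A+8q^2d$.

If $h=0$, Chebyshev's inequality gives $\PP(U>10q\sqrt d)\le0.08$. Suppose instead that $nV\ge2002\sqrt d/q$. Dropping nonnegative terms from $A$,
\[
A\ge\sum_ih_i^2\one\{|h_i|\le\sigma_0\}-\sigma_0^2d .
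\]
The sum has mean $nV$ and variance at most $nV$, and $\sigma_0^2d\le\sqrt d$. So $A\ge1000\sqrt d/q$ with probability at least $0.99$. Given this, Chebyshev's inequality shows that $U>10q\sqrt d$ with probability at least $0.99$.

In both cases each group errs with probability at most $0.1$. By Hoeffding's inequality, the vote errs with probability at most $e^{-3\Lambda}$. This settles the claim about $f^*$, for which the data are indeed i.i.d.

For a general oblivious sequence, recall that $Y_i=\pm2$ and $|f_i|\le1$. Hence
\[
\frac1t\sum_i\chi^2(P_i\|\bar P)\le\E_X\frac{t^{-1}\sum_i(f_i-\bar f)^2(X,a)}{4-\bar f(X,a)^2}\le\E_X\frac{1-\bar f(X,a)^2}{4-\bar f(X,a)^2}\le\frac14 .
\]
By \eqref{eq:transfer}, if $nV\ge2002\sqrt d/q$, the test accepts the shuffled data with probability at most $e^{-\Lambda}$. This proves \eqref{eq:energy}.

\paragraph{Step 3: combining the tests.} Take a union bound over blocks, triples $(f,a,v)$, levels $\sigma$, signs and times. There are at most $e^{\Lambda/4}$ combinations, so the total failure probability is at most $1/T$. This proves (i). On the same event, every survivor satisfies
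\begin{equation}\label{eq:combined}
t\,\E_Z\big[|h|\one\{|h|>\sigma\}\big]=O\Big(\frac{\Lambda^2\kappa(\sigma)}{q\sigma}\Big)\qquad(\sigma\in\cG,\ \sigma\le1).
\end{equation}
If $d_0=d$, this is \eqref{eq:tail}. If $d_0=\sqrt d$ and $\sigma\ge\sigma_0$, it follows from \eqref{eq:tail} because $\sigma^{-2}\le4\kappa(\sigma)$. If $d_0=\sqrt d$ and $\sigma<\sigma_0$, then $\kappa(\sigma)=\sqrt d$. The part of the left side with $|h|\le\sigma_0$ is then at most $tV/\sigma$, which \eqref{eq:energy} controls. The rest is bounded by \eqref{eq:tail} at level $\sigma_0$.

Finally, fix $u$. For each $(x,a)$, let $v$ be the smallest power of two with $v\ge\max\{\hG(x,a),u\}$. If $e(x,a)>0$, then $|\bar f(x,a)-f(x,a)|>v/32$. Hence $e(x,a)\le2|h(x)|\one\{|h(x)|>v/64\}$, where $h$ belongs to the triple $(f,a,v)$. Apply \eqref{eq:combined} with $\sigma=v/64$, using $qv=\eps/(2K)$ and $\kappa(v/64)\le64^2\kappa(u)$. Summing over $a$ and over $v\ge u$ gives
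\[
tW=O\big(K^2\Lambda^2\log T\cdot\kappa(u)/\eps\big),
\]
which proves (ii).
\end{proof}

\section{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}
Use the construction of Section~\ref{sec:lower} with $Q=1$ and $\Delta=0$. Take $1\le k\le\min\{d-1,\sqrt T\}$. Let $\beta_t=\mu\zeta$ in every round, where $\zeta$ is uniform on $\{-1,1\}^k$ and $\mu=1/(20\sqrt T)$.

Comparing with the environment $\beta=0$ gives $I(\zeta;\cH_T)\le T\mu^2k$. By \eqref{eq:info}, the posterior mean $m_t$ of $\zeta$ satisfies $\E\|m_t\|_2^2\le k/200$. In each round, the expected loss of the algorithm is therefore at least $-\mu\,\E|z_t^\top m_{t-1}|\ge-\mu\sqrt{k/200}$. That of $\rho_\zeta$ is at most $-\mu\sqrt{k/8}$. So for some $\zeta$, the regret is at least $T\mu\sqrt k/4=\sqrt{kT}/80$.

For $k=1$, the parameter is already $1$-sparse and the environment is stochastic. For $k=\min\{d-1,\lfloor\sqrt T\rfloor\}$, the environment is oblivious and the bound is $\Omega(B_*)$. \qed

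\end{document}
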